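\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Paying with One Good: A Direct Proof of Specialization\\ in the Effective Trade Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Riane's Effective Trade Model, each consumer sells at most one good at equilibrium, provided that utility is strictly monotone, trades can be freely reduced and unsold goods can be kept. Under the same assumptions, we give a three-sentence proof of a stronger statement: at any best response, a consumer whose purchases cost $c$ sells exactly $c$ units of one good and nothing else. This identity replaces the separate arguments for specialization, positive prices and binding budgets at equilibrium. It also shows that the equilibria of this exchange economy are exactly the voluntary one-for-one circulations of goods.
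\end{abstract}

\noindent\textbf{Keywords}: Effective trade -- Specialization -- Generalized games -- Circulations -- Voluntary trade.

\medskip
\noindent\textbf{JEL Classification}: C62 -- C72 -- D51 -- D85

\section{Introduction}

In the economy of Arrow and Debreu \cite{AD}, all agents face one price vector, and none of them chooses it. Strategic market games \cite{SS,Dubey} derive prices from the actions of the traders. The theory of fixed-price equilibrium \cite{Benassy,Dreze} freezes prices and rations quantities, subject to the rule that nobody is forced to trade. Buechel and Kr\"ahenmann \cite{BK} characterize such equilibria for platforms with time-based currencies.

Riane's Effective Trade Model \cite{Riane} has features of both approaches. Every consumer posts a normalized price vector, and can trade with a partner only up to the quantity that this partner proposes. The main theorem \cite[Theorem 2.4]{Riane} says that, under strict monotonicity, free reduction of trades and free retention of goods, no consumer sells two different goods at equilibrium.

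The only earlier proof we know is the one in \cite{Riane}, and it is already short. It supposes that two goods are sold, moves the price to the vertex of the simplex that corresponds to the best-selling good, and cancels the sales of a second good to reach a contradiction. Three further arguments complete the description of an equilibrium. The quasi-convexity of the indirect utility shows that some vertex is an optimal price (Remark 2.3 there), a perturbation shows that budgets bind (Remark 2.4), and another deviation shows that traded goods have positive prices (Proposition 2.5).

We keep Riane's idea of deviating to a vertex, but we let the consumer sell \emph{just enough to pay for its purchases}. The proof becomes direct, involves a single good, and ends with a formula for the sales. The three further arguments are then no longer needed to describe an equilibrium, which is the main saving. The formula also shows that the price of every seller \emph{must} be a vertex. This is announced in the introduction and conclusion of \cite{Riane}, while the arguments just listed give only that some vertex is optimal and that the price of the good sold is positive.

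The paper has three parts:
\begin{enumerate}
\item Section \ref{sec:consumer} recalls the model and proves the main theorem. It relies on no outside result.
\item Sections \ref{sec:structure} and \ref{sec:example} deduce a description of all equilibria, recover the existence of equilibria along trade cycles, and give an example of beneficial trade without such a cycle.
\item Section \ref{sec:variants} reduces the existence statements of \cite{Riane} with topology, production and money to a game in prices alone.
\end{enumerate}

\section{The Consumer Problem}\label{sec:consumer}

We follow \cite[Section 2]{Riane}. There are $L$ goods and $n$ consumers. Inequalities between vectors are componentwise, $e_k$ is the $k$-th unit vector, and $|y|=\sum_k y_k$. Consumer $i$ has a compact convex consumption set $\mathscr{X}^i\subset\R^L_+$, an endowment $w^i\in\mathscr{X}^i$ and a utility $u^i:\mathscr{X}^i\to\R$. It chooses a price and a plan,
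\[
p^i\in P=\{p\in\R^L_+ \mid |p|=1\},\qquad
X^i=(x^i_{ji},x^i_{ij})_{j\neq i}\in\mathbb{X}^i,
\]
where $\mathbb{X}^i\subset(\R^L_+)^{2(n-1)}$ is non-empty, compact and convex. Here $x^i_{ij}$ is the bundle that $i$ proposes to sell to $j$, and $x^i_{ji}$ the bundle that it proposes to buy from $j$. The \textbf{sales}, \textbf{purchases}, \textbf{cost} and \textbf{final holding} of the plan are
\[
S^i=\sum_{j\neq i}x^i_{ij},\qquad
D^i=\sum_{j\neq i}x^i_{ji},\qquad
c^i=\sum_{j\neq i}p^j\cdot x^i_{ji},\qquad
x^i=w^i+D^i-S^i .
\]
Given the choices of the others, a strategy $(p^i,X^i)\in P\times\mathbb{X}^i$ is \textbf{feasible} if
\begin{equation}\label{eq:feasible}
c^i\le p^i\cdot S^i,\qquad x^i\in\mathscr{X}^i,\qquad
x^i_{ij}\le x^j_{ij},\quad x^i_{ji}\le x^j_{ji}\quad(j\neq i).
\end{equation}
The first condition is the \textbf{budget}. The last two are the \textbf{bilateral bounds}, and they remain valid when $i$ reduces its trades.

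\begin{definition}\textbf{Transaction equilibrium}\\
A \textbf{best response} is a feasible strategy that maximizes $u^i(x^i)$. A \textbf{transaction equilibrium} is a profile $(p,X)$ in which every consumer plays a best response.
\end{definition}

In \cite{Riane} the maximum is taken first over plans and then over prices. As noted there, this defines the same equilibria. We keep the lettering of the assumptions.
\begin{enumerate}
\item[(a)] \textbf{Continuity} of $u^i$.
\item[(b)] \textbf{Strict monotonicity} of $u^i$ in each coordinate.
\item[(c)] \textbf{Quasi-concavity} of $u^i$.
\item[(d)] \textbf{Free reduction of trades:} every non-negative plan below a plan of $\mathbb{X}^i$ lies in $\mathbb{X}^i$. For some $\bar\omega>0$, so does every plan with entries in $[0,\bar\omega]$.
\item[(e)] \textbf{Free retention:} for a plan with purchases $D^i$, if $x\in\mathscr{X}^i$ and $x\le y\le w^i+D^i$, then $y\in\mathscr{X}^i$.
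\end{enumerate}
In (e), the whole box between $x$ and $y$ lies in $\mathscr{X}^i$. Applying (b) one coordinate at a time therefore gives $u^i(y)>u^i(x)$ unless $y=x$.

\begin{theorem}\label{thm:main}\textbf{Payment in one good}\\
Assume \textup{(b)}, \textup{(d)} and \textup{(e)}. Whatever the strategies of the others, every best response of consumer $i$ satisfies
\begin{equation}\label{eq:main}
S^i=c^i\,e_k\qquad\text{for some good }k .
\end{equation}
In particular, at every transaction equilibrium, each consumer $i$ has a good $k_i$ such that $x^i_{ij,\ell}=0$ for all $j\neq i$ and $\ell\neq k_i$.
\end{theorem}

\begin{proof}
The number $p^i\cdot S^i\ge c^i$ is an average of the coordinates of $S^i$, so $S^i\ge c^ie_k$ for some $k$. Let the consumer keep its purchases, scale its sales down to $c^ie_k$, as (d) allows, and post the price $e_k$, so that it receives exactly $c^i$. Its holding increases by $S^i-c^ie_k\ge0$, which is feasible by (e) and, by (b), strictly better unless $S^i=c^ie_k$.
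\end{proof}

\begin{corollary}\label{cor:price}\textbf{Prices and budgets}\\
Assume \textup{(b)}, \textup{(d)} and \textup{(e)}. At every best response the budget binds, and a consumer who sells a positive quantity of good $k$ posts $p^i=e_k$.
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $c^i\le p^i\cdot S^i=p^i_k\,c^i\le c^i$. Equality holds throughout, and $p^i_k=1$ if $c^i>0$.
\end{proof}

\begin{remark}
The construction in the proof of Theorem \ref{thm:main} turns any feasible strategy into one that is at least as good and sells at most one good. It is thus enough to test deviations of this kind. Together with the theorem, this gives \cite[Proposition 2.6, part 2]{Riane}.
\end{remark}

\begin{remark}
If all quantities are integers, and (d) and (e) are read for integer vectors, the same proof gives $S^i=\lceil c^i\rceil e_k$. Sellers still specialize, but the rounding leaves room for prices that are not vertices, such as those of \cite[Table 2]{Riane}.
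\end{remark}

\section{Existence and structure of equilibria}\label{sec:structure}

Once every traded unit costs one, a binding budget says that a consumer gives as many units as it receives. It remains to express that nobody wishes to trade less. This is the voluntary trade condition of fixed-price theory \cite{Benassy,Dreze,BK}.

\begin{definition}\textbf{Voluntary circulation}\\
A profile $(p,X)$, with $X^i\in\mathbb{X}^i$ and $x^i\in\mathscr{X}^i$ for all $i$, is a \textbf{circulation} if there are goods $k_i$ and numbers $f_{ij}\ge0$ such that
\begin{equation}\label{eq:circ}
x^i_{ij}=x^j_{ij}=f_{ij}\,e_{k_i},\qquad
\sum_{j\ne i}f_{ij}=\sum_{j\ne i}f_{ji},\qquad
p^i=e_{k_i}\ \text{ whenever } S^i\neq0 .
\end{equation}
For $0\le y\le D^i$, put $z^i(y)=w^i+y-|y|\,e_{k_i}$, so that $z^i(D^i)=x^i$. The circulation is \textbf{voluntary} if $u^i(z^i(y))\le u^i(x^i)$ for every $i$ and every such $y$ with $z^i(y)\in\mathscr{X}^i$.
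\end{definition}

\begin{proposition}\label{prop:circ}\textbf{Equilibria as circulations}
\begin{enumerate}
\item Under \textup{(b)}, \textup{(d)} and \textup{(e)}, every transaction equilibrium is a voluntary circulation.
\item Under \textup{(b)}, a voluntary circulation is a transaction equilibrium if \textup{(e)} holds, or if all the bundles $z^i(y)$, $0\le y\le D^i$, lie in $\mathscr{X}^i$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The bilateral bounds of $i$ and $j$ give $x^i_{ij}=x^j_{ij}$. Theorem \ref{thm:main} and Corollary \ref{cor:price} then give the first and third conditions of \eqref{eq:circ}. Each unit bought costs one, so $c^i=\sum_jf_{ji}$, and \eqref{eq:main} is the second condition. If $0\le y\le D^i$ and $z^i(y)\in\mathscr{X}^i$, then by (d) consumer $i$ can reduce its purchases to $y$ and its sales to $|y|e_{k_i}$, at the price $e_{k_i}$. Hence $u^i(z^i(y))\le u^i(x^i)$.

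2. A circulation satisfies \eqref{eq:feasible}, with binding budgets. By the bilateral bounds, a feasible deviation of $i$ buys a bundle $y\le D^i$, at cost $|y|$, and sells only good $k_i$, say $\sigma$ units. Its receipts are at most $\sigma$, so $\sigma\ge|y|$, and its holding satisfies
\[
w^i+y-\sigma e_{k_i}\ \le\ z^i(y)\ \le\ w^i+y .
\]
Under either hypothesis $z^i(y)\in\mathscr{X}^i$. By (b), the deviation yields at most $u^i(z^i(y))\le u^i(x^i)$.
\end{proof}

A \textbf{trade cycle} consists of $r\ge2$ distinct consumers $i_s$ and of goods $k_s$, with $s$ taken modulo $r$. Let $I_s$ be the set of levels $0\le t\le\min(w^{i_s}_{k_s},\bar\omega)$ for which $w^{i_s}+t(e_{k_{s-1}}-e_{k_s})\in\mathscr{X}^{i_s}$, and let $g_s(t)$ be the utility of this bundle for $i_s$. The set $I_s$ is a compact interval containing $0$, so under (a) the function $g_s$ has a maximizer $\tau_s\in I_s$. The cycle has \textbf{gains from trade} if $g_s(\tau_s)>g_s(0)$ for all $s$. In that case $t^\star=\min_s\tau_s>0$.

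The case $t=t^\star$ of the next statement is \cite[Proposition 2.7]{Riane}, from which we take the use of quasi-concavity.

\begin{corollary}\label{cor:cycle}\textbf{Equilibria along a cycle}\\
Assume \textup{(a)--(d)}, and take a trade cycle with gains from trade and a level $0<t\le t^\star$. Let each $i_s$ post $e_{k_s}$ and sell $t$ units of good $k_s$ to $i_{s+1}$, who proposes to buy them, and let all other proposals be zero. This profile is a transaction equilibrium.
\end{corollary}

\begin{proof}
Since $t\le\bar\omega$ and $t\in I_s$, the profile is a circulation. For $i_s$, the bundles $z^{i_s}(y)$ correspond to the levels $q\in[0,t]\subset I_s$, so they lie in $\mathscr{X}^{i_s}$. As $q\le t\le\tau_s$, (c) gives $g_s(t)\ge\min\big(g_s(q),g_s(\tau_s)\big)=g_s(q)$. Outside the cycle, $D^i=0$ and $z^i(0)=w^i=x^i$. Part 2 of Proposition \ref{prop:circ} applies.
\end{proof}

\section{Numerical example: Exchange of complementary goods}\label{sec:example}

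Trade in the absence of a cycle with gains from trade is among the questions left open in \cite{Riane}. The following economy shows that it can occur and benefit everyone. Take $n=L=3$ and
\[
\mathscr{X}^i=[0,6]^3,\qquad \mathbb{X}^i=[0,1]^{12},\qquad
w^i=(1,1,1)+3e_i,\qquad u^i(x)=|x|+\min_k x_k .
\]
Assumptions (a)--(e) hold, and $u^i(w^i)=7$. Exchanging one good for another, one for one, preserves $|x|$ and raises at most one of the two coordinates of $w^i$ that equal $1$. Hence no cycle has gains from trade.

Now let $k_i=i$, $p^i=e_i$ and $f_{ij}=1$ for all $i\neq j$. Each consumer ends with $(2,2,2)$ and utility $8$. Every bundle $z^i(y)$ has sum $6$, and therefore utility at most $8$. The circulation is voluntary, so it is a transaction equilibrium.

\section{Market topology, production and money}\label{sec:variants}

Riane also proves that equilibria exist in several variants of the model, in part through continuous constraint correspondences and the fixed point theorems of Debreu, Brouwer and Kakutani. These statements allow the equilibrium to be autarkic, as is pointed out in \cite{Riane}. For completeness, we show that the autarky argument of that paper covers them all, once the prices are suitably chosen.

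In every variant, plans are non-negative and obey the bilateral bounds, and the zero plan is feasible at all prices. We need only the price sets and the payoffs at $X=0$, where profits and dividends vanish. For $\kappa>0$ and $0<\pi\le1/L$, put
\[
\varrho^i(p)=-\frac{\kappa}{2}\sum_{j\neq i}\|p^i-p^j\|^2,\qquad
P_\pi=\{p\in P\mid p_k\ge\pi\ \text{for all }k\}.
\]
The variants are listed below, with the numbers of the corresponding propositions of \cite{Riane}.
\begin{enumerate}
\item \textbf{No preference over prices} (2.6, 6.7, 8.2, 8.4). This covers the basic model, capacity constraints, hierarchical preferences and profit-maximizing producers, specialized or not. Prices lie in $P$, and the payoffs at $X=0$ do not depend on them.

\item \textbf{Price conformity} (6.6, 8.5). All prices lie in $P_\pi$. At $X=0$, the payoff of every consumer or producer $i$ is a constant plus $\varrho^i(p)$.

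\item \textbf{The mixed economy} (8.6). Consumers are as in 2. Each producer $s$ is as in 1, and may sell only a given good $k_s$.

\item \textbf{Money} (9.2, part 2). Prices lie in $\Gamma P$ for a constant $\Gamma>0$. At $X=0$ the payoff is $h^i(p)+\Gamma^{-2}\varrho^i(p)$. Up to a constant, $h^i(p)=u^i\big(w^i,\underline m^i/\mathbb{P}(p)\big)$, where $\underline m^i$ is the initial money holding and $\mathbb{P}$ is a price index. The hypotheses of \cite{Riane}, read at $X=0$, say that $h^i$ is continuous and has an $\ell^i$-Lipschitz gradient in $p^i$, with $\kappa(n-1)>\Gamma^2\ell^i$.
\end{enumerate}

\begin{proposition}\textbf{Existence through prices alone}\\
Under the conditions just listed, each of the four variants has an equilibrium of the form $(p,0)$. In the third, each producer $s$ can be taken to post $e_{k_s}$.
\end{proposition}

\begin{proof}
When the others propose nothing, the bilateral bounds leave only the zero plan. So $(p,0)$ is an equilibrium exactly when each $p^i$ maximizes the payoff of $i$ at $X=0$, given the other prices.

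In variant 1, any prices will do. In variant 2, a common price gives each $\varrho^i$ its maximal value $0$.

In variant 3, the producers are indifferent and post $e_{k_s}$. Let all consumers post the same minimizer $\bar p$ of $q\mapsto\sum_s\|q-e_{k_s}\|^2$ on $P_\pi$. For a consumer $i$, this price maximizes both the part of $\varrho^i$ that involves producers and the part that involves other consumers.

In variant 4, the function $h^i-\frac{\ell^i}{2}\|p^i\|^2$ is concave in $p^i$. So is $\frac{\ell^i}{2}\|p^i\|^2+\Gamma^{-2}\varrho^i$, because $\kappa(n-1)>\Gamma^2\ell^i$. Their sum, the payoff, is therefore concave in $p^i$, and it is continuous in $p$. A game with finitely many players, non-empty compact convex Euclidean strategy sets, and continuous payoffs concave in the player's own strategy has a Nash equilibrium \cite{Debreu}. We apply this to the prices.
\end{proof}

\begin{remark}
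A fixed point theorem is used only in the monetary variant, and only on the prices. If the index $\mathbb{P}$ is constant, any common price suffices there too. The proposition concerns existence only. We do not reprove the uniqueness and continuity of best responses, or the compactness of the equilibrium set, which \cite{Riane} obtains in some variants.
\end{remark}

\section{Conclusion}

Under strict monotonicity, free reduction of trades and free retention, the structure of equilibria in the basic model follows from the identity $S^i=c^ie_k$.
\begin{itemize}
\item \textbf{Specialization is a property of every best response.} It needs no continuity, no convexity of preferences and no equilibrium behavior of the other consumers.
\item \textbf{Prices and budgets follow from the same identity.} Every seller posts a vertex of the simplex, and every budget binds.
\item \textbf{Equilibria are the voluntary circulations.} These include autarky, and they can benefit all consumers even when no single cycle has gains from trade.
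\end{itemize}

\begin{thebibliography}{9}

\bibitem{AD} Arrow, K.~J. and Debreu, G. (1954). Existence of an equilibrium for a competitive economy. \emph{Econometrica}, 22:265--290.

\bibitem{Benassy} B\'enassy, J.-P. (1975). Neo-Keynesian disequilibrium theory in a monetary economy. \emph{Review of Economic Studies}, 42:503--523.

\bibitem{BK} Buechel, B. and Kr\"ahenmann, P. (2022). Fixed price equilibria on peer-to-peer platforms: Lessons from time-based currencies. \emph{Journal of Economic Behavior and Organization}, 195:335--358.

\bibitem{Debreu} Debreu, G. (1952). A social equilibrium existence theorem. \emph{Proceedings of the National Academy of Sciences}, 38:886--893.

\bibitem{Dreze} Dr\`eze, J.~H. (1975). Existence of an exchange equilibrium under price rigidities. \emph{International Economic Review}, 16:301--320.

\bibitem{Dubey} Dubey, P. (1982). Price-quantity strategic market games. \emph{Econometrica}, 50:111--126.

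\bibitem{Riane} Riane, N. (2025). Rethinking Arrow--Debreu: A new framework for exchange. arXiv:2510.16003. Statement numbers refer to the version dated November 23, 2026.

\bibitem{SS} Shapley, L. and Shubik, M. (1977). Trade using one commodity as a means of payment. \emph{Journal of Political Economy}, 85:937--968.

\end{thebibliography}

\end{document}
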